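\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The approximability threshold of hybrid CPU/GPU scheduling with a fixed number of communication links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of scheduling a task graph on $m$ CPUs and $k$ GPUs when data exchanged between the two sides must cross one of $b$ links.
Processing times and transfer times are arbitrary, transfer times do not depend on the direction, and tasks are not duplicated.
For every fixed $b$, with $m$ and $k$ part of the input, we determine the best approximation ratio for the makespan that can be achieved in polynomial time.
It is an explicit constant $\sigma_b$, with $\sigma_1\approx 7.16$ for a single bus and $\sigma_b=b+2\ln(b/2)+4+o(1)$ as $b$ grows.
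The ratio is attained by a two-phase algorithm, which rounds a linear program with up to three thresholds and then applies List Scheduling.
Any smaller constant ratio is NP-hard to achieve.
This lower bound relies on the recently announced NP-hardness of approximating Uniform Sparsest Cut; it also follows from the Small Set Expansion Hypothesis.
On the same basis, the best ratio for $Q$ types of processors is $\Theta(Q+b)$, where the upper bound is randomized.
\end{abstract}

\section{Introduction}\label{sec:intro}

On a machine that combines CPUs with accelerators, a scheduler must choose a side for every task.
The standard way to do so with a performance guarantee has two phases: a linear program is rounded to obtain an allocation, and a greedy policy then builds the schedule~\cite{KMT,ALMT}.
The usual analysis assumes that moving data between the two sides is free.
Real transfers take time and compete for an interconnect of limited capacity.

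Amaris, Lucarelli, Mommessin and Trystram~\cite{ALMT} close their study by proposing to add communication costs to the linear program.
The survey of Beaumont et al.~\cite{survey} lists communication and congestion between CPUs and GPUs as a challenging extension, and the recent work of Chen~\cite{Chen} again leaves transfers open.
In this work we determine how well the problem can be approximated when a fixed number of transfers can proceed at the same time.\\

\noindent\textbf{Underlying architecture.}\\
The platform has $m$ identical CPUs, $k$ identical GPUs and $b\geq1$ identical links between the two sides.
Processors of the same side exchange data at no cost.
A link carries one transfer at a time, in either direction, and transfers may overlap with computation.
The case $b=1$ is a shared bus.\\

\noindent\textbf{Definitions and notations.}\\
The application is a directed acyclic graph $G=(V,E)$ on $n$ tasks.
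Task $j$ takes time $\overline{p_j}\geq0$ on a CPU and $\underline{p_j}\geq0$ on a GPU.
It is executed once, without preemption, after all its predecessors.
Each arc $(i,j)$ has a transfer time $c_{ij}\geq0$.
If $i$ and $j$ are on different sides and $c_{ij}>0$, a transfer must occupy one link for $c_{ij}$ consecutive time units between the completion of $i$ and the start of $j$.
We minimize the makespan $C_{\max}$ and denote its optimal value by $C^*_{\max}$.
We write $z_+=\max\{z,0\}$.\\

\noindent\textbf{Contributions and outline.}\\
Let $0<\alpha<\beta<\gamma<\frac12$ be the unique solution (Lemma~\ref{lem:const}) of
\begin{align}
\frac1\alpha-\frac1\gamma&=2+\ln\frac\gamma\alpha,\label{eq:a}\\
\frac{\gamma-\alpha}{1-\alpha}&=\frac{\gamma-\beta}{1-2\beta},\label{eq:b}\\
\frac1{2\beta}+\frac1{2\gamma}+\ln(4\beta\gamma)&=b+2,\label{eq:c}
\end{align}
and define
\[
\sigma_b=\frac1\alpha+\frac1{2\beta}-\frac1{2\gamma}.
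\]
For example, $\sigma_1\approx7.16$, $\sigma_2\approx8.63$ and $\sigma_4\approx11.24$.

\begin{theorem}\label{thm:main}
Fix $b\geq1$, and let $m$ and $k$ be part of the input.
\begin{enumerate}
\item[(a)] There is a deterministic polynomial-time $\sigma_b$-approximation algorithm.
\item[(b)] Given the hardness of balanced cuts quoted in Theorem~\ref{thm:cut}, it is NP-hard to approximate the makespan within $\sigma_b-\epsilon$, for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:cut} comes from two recent preprints~\cite{OpenAI,Bonnet}, and it was known before under the Small Set Expansion Hypothesis~\cite{RST}.
It is the only complexity result that we use.

Thus the two-phase approach, with a suitable rounding, is optimal among all polynomial-time algorithms for this problem.
Neither a stronger relaxation nor a better scheduling policy can lower its worst-case ratio.
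The rounding is not monotone: it may place a task on a CPU while placing on a GPU another task with a larger fractional CPU share.
The theorem also shows that each additional link raises the threshold by about one, so no constant ratio holds uniformly in $b$.

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} collects the tools.
Sections~\ref{sec:algo} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}.
Section~\ref{sec:lower} also shows, with no complexity assumption, that the worst-case gap of the linear program is exactly $\sigma_b$.
Section~\ref{sec:Q} treats $Q$ resource types, and we conclude in Section~\ref{sec:concl}.

\section{Related work}\label{sec:related}

Without communications, Kedad-Sidhoum et al.~\cite{KMT} obtained a ratio of $6$ by rounding a linear program, called HLP, at $\frac12$.
Amaris et al.~\cite{ALMT} studied the tightness of this analysis and gave the ratio $Q(Q+1)$ for $Q$ types.
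For two types, the ratio was lowered to $3+2\sqrt2$ by Fagnon et al.~\cite{FKLS}, to $5$ by Fagnon, Lucarelli and Rapine~\cite{FLR}, and to $4.147$ by Chen~\cite{Chen}.
A lower bound of $3$ is proved in~\cite{FKLS} under a hypothesis of Bazzi and Norouzi-Fard~\cite{BN} on layered graphs.
Hence a single bus already makes the problem strictly harder to approximate.

With communications, the usual heuristic is HEFT~\cite{HEFT}, whose ratio is unbounded even when transfers are free~\cite{ALMT}.
Ait Aba et al.\ extended HLP to communication delays~\cite{AZM} and studied two sides with unboundedly many processors~\cite{AMP}.
In these delay models, transfers do not compete for links.
The same is true of the hardness results for non-uniform delays on many machines~\cite{GRT}.
We know of no earlier constant ratio for hybrid platforms with arbitrary transfer times and link contention.

Several of our tools have precedents.
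Averaging over rounding thresholds was used by Skutella~\cite{Skutella} for time-cost tradeoffs, and recently in~\cite{JO1,Chen} for precedence scheduling.
Matching an optimal distribution of cuts with a gap instance, and turning such a gap into hardness, are ideas known from Multiway Cut~\cite{Karger,MNRS}.
Our reduction contains stages that can be pipelined only in YES instances.
This technique is due to Svensson~\cite{Svensson} and was developed in~\cite{BN,FKLS}.
Jansen and Ohnesorge~\cite{JO2} derived the layered graphs that it needs from the hardness of Uniform Sparsest Cut.
Our Lemma~\ref{lem:layers} is a weighted statement of this kind.
We claim no novelty for it, and prove it in the form that we use.

\section{Preliminaries}\label{sec:prelim}

Let $x_j\in[0,1]$ be the CPU share of task $j$, and write $t_j=\overline{p_j}x_j+\underline{p_j}(1-x_j)$.
We add to HLP one constraint, on the load of the links:
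\begin{align}
&\text{minimize }\lambda\notag\\
&C_i+t_j\leq C_j\quad\forall (i,j)\in E,\qquad t_j\leq C_j\leq\lambda\quad\forall j\in V,\label{lp:path}\\
&\sum_j\overline{p_j}x_j\leq m\lambda,\qquad \sum_j\underline{p_j}(1-x_j)\leq k\lambda,\label{lp:load}\\
&\sum_{(i,j)\in E}c_{ij}|x_i-x_j|\leq b\lambda.\label{lp:link}
\end{align}
The absolute values are linearized as usual.
Every schedule gives a feasible solution, so the optimal value satisfies $\lambda^*\leq C^*_{\max}$.

For a fixed allocation, List Scheduling treats each required transfer as a job for the links.
It never leaves a processor or a link idle while a job for it is ready.
Let $W_{CPU}$ and $W_{GPU}$ be the total loads of the two sides and $X$ the total time of the required transfers.
Let $CP$ be the largest total processing time on a path, transfers excluded.

\begin{lemma}\label{lem:list}
List Scheduling achieves $C_{\max}\leq CP+\frac{W_{CPU}}m+\frac{W_{GPU}}k+X$.
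\end{lemma}

\begin{proof}
Following Graham~\cite{Graham}, start from a last task and repeatedly move to the predecessor, task or transfer, that completes last.
At every time before $C_{\max}$, some job of this chain is running, or is ready and waiting.
Tasks of the chain run for a total time of at most $CP$.
While such a task waits, all processors of its side are busy.
While a transfer runs or waits, at least one link is busy, and this happens for a total time of at most $X$.
\end{proof}

Next we check that $\sigma_b$ is well defined.

\begin{lemma}\label{lem:const}
For every $b\geq1$, Equations~\eqref{eq:a}--\eqref{eq:c} have a unique solution with $0<\alpha<\beta<\gamma<\frac12$.
Moreover, $\sigma_b=b+2\ln(b/2)+4+o(1)$ as $b\to\infty$.
\end{lemma}

\begin{proof}
Put $(s_1,s_2,s_3)=(1/\gamma,1/\beta,1/\alpha)$ and fix $s_1>2$.
Equation~\eqref{eq:a} reads $s_3-\ln s_3=s_1-\ln s_1+2$.
It has a unique solution $s_3>s_1$, and $ds_3/ds_1=(1-1/s_1)/(1-1/s_3)\in(0,1)$.
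The right-hand side of~\eqref{eq:b} decreases in $\beta$, exceeds the left-hand side at $\beta=\alpha$, and vanishes at $\beta=\gamma$.
So~\eqref{eq:b} determines $\beta\in(\alpha,\gamma)$, namely
\[
s_2=s_3-\frac{s_3-s_1}{s_1-1}.
\]
This value increases with $s_1$ and tends to $2$ as $s_1\to2$.
The left-hand side of~\eqref{eq:c} is $\sum_{i=1,2}(s_i/2-\ln(s_i/2))$, which therefore increases continuously from $2$ to $\infty$.
This proves existence and uniqueness.
As $b\to\infty$, both $s_3-s_1$ and $s_2-s_1$ tend to $2$, and~\eqref{eq:c} gives $(s_1+s_2)/2=b+2+2\ln(b/2)+o(1)$.
Finally, $\sigma_b=(s_1+s_2)/2+(s_3-s_1)$.
\end{proof}

The lower bound starts from the following problem.
An instance of \emph{Gap Cut}$(\eta,h,\Lambda)$ is a graph $J=(V_J,E_J)$ with a rational probability measure $\mu$ on $V_J$ and rational edge weights $\omega_e\geq0$ of total at most $\Lambda$.
Let $\partial S$ be the set of edges leaving $S$.
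We must distinguish between two cases.
\begin{description}
\item[YES:] some $S^*\subseteq V_J$ has $\eta\leq\mu(S^*)\leq1-\eta$ and $\omega(\partial S^*)\leq1$.
\item[NO:] every $S\subseteq V_J$ has $\omega(\partial S)\geq h\,\mu(S)(1-\mu(S))-1$.
\end{description}

\begin{theorem}[{\cite{OpenAI}, in the form of \cite[Lemma 3]{Bonnet}}]\label{thm:cut}
There is $\eta>0$ such that for every integer $h\geq1$ there is a constant $\Lambda$ for which Gap Cut$(\eta,h,\Lambda)$ is NP-hard.
\end{theorem}

These sources obtain the statement with $\mu$ uniform and without the term $-1$.
We use the weaker form because it also follows from the Small Set Expansion Hypothesis.
Under that hypothesis, Raghavendra, Steurer and Tulsiani~\cite{RST} prove the following for all small $\epsilon$ and all $\zeta>0$, on graphs of total weight $1$ with $\mu$ the normalized volume.
It is hard to distinguish graphs having a set of measure $\frac12$ and boundary weight $O(\epsilon)$ from graphs in which every $S$ has boundary weight at least $\Omega(\sqrt\epsilon)\mu(S)(1-\mu(S))-\zeta$.
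It suffices to multiply the weights by $\Theta(1/\epsilon)$ and take $\zeta$ small.

We also use the Efron--Stein inequality: a function $F$ of independent coordinates satisfies $\Var F\leq\sum_i\E\Var_iF$, where $\Var_i$ is the variance in coordinate $i$ with the others fixed.

\section{Algorithm}\label{sec:algo}

The algorithm solves the linear program and sorts the tasks by non-decreasing $x_j$.
It considers all $O(n^3)$ ways of cutting this list into four consecutive, possibly empty, segments.
The segments are allocated to the GPU, CPU, GPU and CPU side, in this order.
The algorithm applies List Scheduling to each of these allocations and returns the best schedule.

For the analysis, a \emph{pattern} is a step function $\varphi:[0,1]\to\{0,1\}$ that equals $0$ near $0$ and $1$ near $1$.
Its finitely many discontinuities are its \emph{switches}.
It allocates $j$ to the CPU side if $\varphi(x_j)=1$, and to the GPU side otherwise.
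Its \emph{stretch} $H(\varphi)$ is the least $H$ such that all switches lie in $[1/H,1-1/H]$.
The algorithm tries the allocations of all patterns with at most three switches.
Let
\[
\kappa=\frac1{1-\alpha},\qquad\kappa'=\frac1{1-2\beta}.
\]
Then $\kappa<\kappa'$, and~\eqref{eq:b} says that $\kappa(\gamma-\alpha)=\kappa'(\gamma-\beta)$.

\begin{lemma}\label{lem:pattern}
There is a random pattern $\varphi$ with at most three switches such that:
\begin{enumerate}
\item[(i)] $\Pr[\varphi(x)=1]\leq\kappa x$ and $\Pr[\varphi(x)=0]\leq\kappa(1-x)$ for every $x$;
\item[(ii)] every interval $[x,y]$ contains a switch with probability at most $\kappa'(y-x)$;
\item[(iii)] $\E H(\varphi)+2\kappa+b\kappa'=\sigma_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=[\beta,\gamma]\cup[1-\gamma,1-\beta]$.
The distribution has two parts.
\begin{itemize}
\item The pattern has one switch, whose position has density $\kappa'$ on $[\gamma,1-\gamma]$ and density $(\kappa'+\kappa)/2$ on $I$.
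\item With probability $\kappa(\beta-\alpha)$, it has three switches $\theta,\xi,1-\theta$, where $\theta$ is uniform in $[\alpha,\beta]$ and $\xi$ is uniform in $I$.
\end{itemize}
The total mass is
\[
\kappa'(1-2\gamma)+\kappa'(\gamma-\beta)+\kappa(\gamma-\alpha)=\kappa'(1-2\beta)=1.
\]

Switches from $0$ to $1$ have density $\kappa$ on $[\alpha,\beta]\cup[1-\beta,1-\alpha]$, density $(\kappa'+\kappa)/2$ on $I$, and density $\kappa'$ on $[\gamma,1-\gamma]$.
Switches from $1$ to $0$ occur only in $I$, with density
\[
\frac{\kappa(\beta-\alpha)}{2(\gamma-\beta)}=\frac{\kappa'-\kappa}2.
\]
The sum of the two densities never exceeds $\kappa'$, which proves (ii).

Their difference is the derivative of $P(x)=\Pr[\varphi(x)=1]$, and it is at least $\kappa$ on $[\alpha,1-\alpha]$.
Since $P(\alpha)=0$ and $P(1-\alpha)=1$, on this interval we have
\[
P(x)\leq1-\kappa(1-\alpha-x)=\kappa x,\qquad 1-P(x)\leq1-\kappa(x-\alpha)=\kappa(1-x).
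\]
Outside this interval $\varphi(x)$ is deterministic, and (i) follows from $\kappa(1-\alpha)=1$.

Finally,
\[
\E H(\varphi)=2\kappa'\ln\frac1{2\gamma}+(\kappa'+\kappa)\ln\frac\gamma\beta+\kappa\ln\frac\beta\alpha
=\kappa\ln\frac\gamma\alpha-\kappa'\ln(4\beta\gamma).
\]
By~\eqref{eq:a} and~\eqref{eq:c},
\begin{align*}
\E H(\varphi)+2\kappa+b\kappa'
&=\kappa\Big(\frac1\alpha-\frac1\gamma\Big)+\kappa'\Big(\frac1{2\beta}+\frac1{2\gamma}-2\Big)\\
&=\kappa\,\frac{\gamma-\alpha}{\alpha\gamma}+\frac1\beta-\kappa'\,\frac{\gamma-\beta}{2\beta\gamma}.
\end{align*}
Substituting $\kappa=1+\alpha\kappa$ and $\kappa'=1+2\beta\kappa'$ turns the last expression into
$\sigma_b+\big(\kappa(\gamma-\alpha)-\kappa'(\gamma-\beta)\big)/\gamma=\sigma_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply the random pattern to an optimal solution of the linear program.
A task on the CPU side has $x_j\geq1/H(\varphi)$, and a task on the GPU side has $1-x_j\geq1/H(\varphi)$.
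In both cases its processing time is at most $H(\varphi)t_j$, so~\eqref{lp:path} gives $CP\leq H(\varphi)\lambda^*$.
By (i) and~\eqref{lp:load}, both $W_{CPU}/m$ and $W_{GPU}/k$ have expectation at most $\kappa\lambda^*$.
An arc $(i,j)$ requires a transfer only if a switch lies between $x_i$ and $x_j$.
By (ii) and~\eqref{lp:link}, $\E X\leq b\kappa'\lambda^*$.
Lemma~\ref{lem:list} and (iii) give $\E C_{\max}\leq\sigma_b\lambda^*\leq\sigma_bC^*_{\max}$, and the algorithm does at least as well as this expectation.
\end{proof}

The same proof covers a data item that is read by several tasks and is transferred at most once.
In~\eqref{lp:link}, its transfer time is then multiplied by the difference between the largest and the smallest share among its producer and its readers.

\section{Lower bound}\label{sec:lower}

We first define a cost under which no pattern is cheaper than $\sigma_b$.
We then build a scheduling instance from a Gap Cut instance.
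In the YES case, a schedule can imitate a fractional allocation and keep all resources busy.
In the NO case, every short schedule follows a pattern and pays the four terms of its cost one after the other.

\subsection{The cost of a pattern}

For $0<x<1$, let $s(x)=1/\min\{x,1-x\}$ and
\[
w(x)=\frac12\Big(\frac1\gamma-s(x)\Big)_++\frac12\Big(\frac1\beta-s(x)\Big)_+,\qquad
g(x)=\begin{cases}\frac1{2x^2}&\text{if }\alpha\leq x\leq\gamma,\\0&\text{otherwise.}\end{cases}
\]
Here $w(x)$ is the price of a switch at $x$.
Tasks of share $x$ will carry GPU work $g(x)$ and CPU work $g(1-x)$.
For $a\geq2$ we have $\int_0^1(a-s(x))_+\,dx=a-2-2\ln(a/2)$.
Hence~\eqref{eq:c} and~\eqref{eq:a} give
\begin{equation}\label{eq:budget}
\int_0^1w(x)\,dx=b,\qquad\int_0^1(1-x)g(x)\,dx=1.
\end{equation}
For a pattern $\varphi$, let $w(\varphi)$ be the largest price of one of its switches, and let
\[
L_{CPU}(\varphi)=\int_{\varphi=1}g(1-x)\,dx,\qquad L_{GPU}(\varphi)=\int_{\varphi=0}g(x)\,dx.
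\]

\begin{lemma}\label{lem:cost}
Every pattern satisfies $H(\varphi)+w(\varphi)+L_{CPU}(\varphi)+L_{GPU}(\varphi)\geq\sigma_b$.
\end{lemma}

\begin{proof}
Write $H=H(\varphi)$, $n_1=\int_{\varphi=1}g(x)\,dx$ and $n_2=\int_{\varphi=0}g(1-x)\,dx$.
Then $L_{CPU}+L_{GPU}=\frac1\alpha-\frac1\gamma-n_1-n_2$, so we must show that
\begin{equation}\label{eq:goal}
H+w(\varphi)-n_1-n_2\geq\frac1{2\beta}+\frac1{2\gamma}.
\end{equation}
By the definition of $H$, both $n_1$ and $n_2$ are at most $\int_{1/H}^1g\leq\frac12(H-\frac1\gamma)_+$.

Suppose first that $n_1=0$ or $n_2=0$.
Every switch $z$ has $s(z)\leq H$, so $w(\varphi)\geq\frac12(\frac1\gamma-H)_++\frac12(\frac1\beta-H)$.
The left-hand side of~\eqref{eq:goal} is then at least $H+\frac12(\frac1\gamma-H)+\frac12(\frac1\beta-H)$, as required.

Suppose now that $n_1,n_2>0$, so that $H>1/\gamma$.
Pick a point $y\in(\gamma,1-\gamma)$ that is not a switch.
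Replacing $\varphi(x)$ by $1-\varphi(1-x)$ and $y$ by $1-y$ exchanges $n_1$ and $n_2$, and preserves $H$ and $w(\varphi)$.
We may thus assume that $\varphi(y)=0$.
Since $n_1>0$, there is a last switch $\xi$ before $y$.
The pattern vanishes on $(\xi,y]$, and $g$ vanishes beyond $y$.
Therefore $n_1\leq\int_{1/H}^1g-\int_\xi^1g$, and the left-hand side of~\eqref{eq:goal} is at least
\[
\frac1\gamma+w(\xi)+\int_\xi^1g.
\]
It remains to check that $w(\xi)+\int_\xi^1g\geq\frac12(\frac1\beta-\frac1\gamma)$.
For $\xi\leq\beta$ the integral alone suffices.
For $\beta\leq\xi\leq\gamma$ the two terms are $\frac12(\frac1\beta-\frac1\xi)$ and $\frac12(\frac1\xi-\frac1\gamma)$.
For $\gamma\leq\xi<1-\gamma$ we have $s(\xi)\leq1/\gamma$, and the price alone suffices.
\end{proof}

\subsection{Two auxiliary structures}

The first structure will force an allocation to follow a pattern.

\begin{lemma}\label{lem:levels}
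Fix $\eta$ and an integer $R\geq2$, and let $h$ be large enough in terms of them.
From an instance of Gap Cut$(\eta,h,\Lambda)$ we can build in polynomial time an edge-weighted graph on a set $U$, with a probability measure $\mu$, such that:
\begin{description}
\item[YES:] there are sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_R=U$ with $\frac rR\leq\mu(S_r)\leq\frac rR+\frac1{R^2}$, each of boundary weight at most $R^{-2}$;
\item[NO:] every $S$ with $\frac1R\leq\mu(S)\leq1-\frac1R$ has boundary weight at least $R$.
\end{description}
\end{lemma}

\begin{proof}
Choose $d$ with $(1-\eta)^d\leq R^{-2}$, and let $U=V_J^d$ with the product measure.
Join two tuples if they differ only in one coordinate $i$, where their entries form an edge $e$.
Give this new edge the weight $\frac{\omega_e}{dR^2}\prod_{j\neq i}\mu(v_j)$, where the $v_j$ are the common entries.

In the YES case, classify the tuples according to which coordinates lie in $S^*$.
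Each class has measure at most $R^{-2}$, and the edges between different classes have total weight at most $R^{-2}$.
Order the classes and, for $0<r<R$, let $S_r$ be the shortest prefix of measure at least $r/R$.

In the NO case, apply the Gap Cut inequality in each coordinate with the others fixed, and then apply Efron--Stein to the indicator of $S$.
The boundary weight of $S$ is at least $\big(h\mu(S)(1-\mu(S))-d\big)/(dR^2)$.
This is at least $R$ when $h\geq4dR^4$.
\end{proof}

The second structure will decide whether consecutive stages can overlap.

\begin{lemma}\label{lem:layers}
Fix $\eta$ and integers $R,L\geq2$.
Let $h$ be large enough in terms of them, and let $\Lambda$ be any constant.
From an instance of Gap Cut$(\eta,h,\Lambda)$ we can build in polynomial time a set $\Omega$, a relation $\to$ on $\Omega$ and probability measures $\pi_1,\dots,\pi_L$ on $\Omega$ such that:
\begin{description}
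\item[YES:] there are maps $\chi_\ell:\Omega\to\{0,\dots,R-1\}$ with $\pi_\ell(\chi_\ell^{-1}(j))\leq\frac1R+\frac1{R^2}$ for all $\ell,j$, and with $\chi_\ell(A)\leq\chi_{\ell+1}(B)$ whenever $A\to B$ and $\ell<L$;
\item[NO:] if $\pi_\ell(Y)\geq\frac1R$ and $\pi_{\ell+1}(Y')\geq\frac1R$, then $A\to B$ for some $A\in Y$ and $B\in Y'$.
\end{description}
\end{lemma}

\begin{proof}
Choose a rational $0<\epsilon\leq\sqrt\eta/(8LR^2)$ and assume that $h\geq6R^3/\epsilon^2$.
Let $N$ be a square, large enough in terms of all these constants and $\Lambda$.
Put $p=\epsilon/\sqrt N$ and $D=\epsilon\sqrt N$.

Let the alphabet $\Sigma$ consist of the singletons $\{v\}$, $v\in V_J$, and of the edges of $J$, seen as two-element sets.
With $\deg v=\sum_{e\ni v}\omega_e$, define for $0\leq t\leq Lp$ the probability measure
\[
\nu_t(e)=t\,\omega_e,\qquad
\nu_t(\{v\})=\big(1-Lp\,\omega(E_J)\big)\mu(v)+(Lp-t)\frac{\deg v}2.
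\]
Let $\Omega=\Sigma^N$ and $\pi_\ell=\nu_{\ell p}^{\otimes N}$.
Put $A\to B$ if $A_i\subseteq B_i$ for all but at most $D$ coordinates $i$.\\

\noindent\textbf{The YES case.}\\
Let $Z(A)$ count the coordinates of $A$ that meet $S^*$.
Then $A\to B$ implies $Z(A)\leq Z(B)+D$.
Under $\pi_\ell$, $Z$ is binomial with success probability $y+\ell p\,\omega(\partial S^*)/2$, where $y=\sum_{v\in S^*}\nu_0(\{v\})$.
For large $N$ we have $\eta/2\leq y\leq1-\eta/2$.
With $\Phi$ the standard normal distribution function, set
\[
\chi_\ell(A)=\left\lfloor R\,\Phi\!\left(\frac{Z(A)+\ell D-Ny}{\sqrt{Ny(1-y)}}\right)\right\rfloor .
\]
These maps are monotone along $\to$.
The argument of $\Phi$ has mean in $[0,4L\epsilon/\sqrt\eta]\subseteq[0,\frac1{2R^2}]$ and variance $1+o(1)$ as $N\to\infty$.
By the Berry--Esseen theorem, each value of $\chi_\ell$ has probability at most $\frac1R+\frac1{2R^2}+o(1)$, uniformly over the instances.\\

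\noindent\textbf{The NO case.}\\
Let $\ell<L$ and $\pi_\ell(Y)\geq1/R$.
Define $F(A)=(1-\operatorname{dist}(A,Y)/D)_+$, using the Hamming distance.
Add to the alphabet a starred copy $e^*$ of every edge $e$.
Extend $F$ to words with starred letters by taking the maximum over all ways of replacing each starred edge by one of its endpoints.
Changing one letter changes $F$ by at most $1/D$.

For $0\leq t\leq p$, let $\nu_t^*$ give mass $\ell p\,\omega_e$ to $e$, mass $t\omega_e$ to $e^*$, and mass $\nu_{\ell p+t}(\{v\})$ to $\{v\}$.
Let $f(t)=\E F$, where the letters are independent with law $\nu_t^*$.
Write $F_i$ for $F$ as a function of letter $i$, with the other letters fixed.
For $e=\{u,v\}$ we have $F_i(e^*)=\max\{F_i(u),F_i(v)\}$.
Differentiating the product measure thus gives
\begin{equation}\label{eq:der}
f'(t)=\frac12\sum_{i=1}^N\E\sum_{e=\{u,v\}}\omega_e|F_i(u)-F_i(v)|\geq0.
\end{equation}

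The values of $F_i$ lie in an interval of length $1/D$.
Integrating the Gap Cut inequality for the sets $\{v:F_i(v)>z\}$ over $z$ in this interval yields
\[
\sum_{e=\{u,v\}}\omega_e|F_i(u)-F_i(v)|
\geq\frac h2\,\E_{u,v\sim\mu}|F_i(u)-F_i(v)|-\frac1D
\geq hD\Var_\mu F_i-\frac1D.
\]
The law $\nu_t^*$ is a mixture in which $\mu$ has weight at least $1-Lp\Lambda$.
Hence $\Var_{\nu_t^*}F_i\leq\Var_\mu F_i+Lp\Lambda/D^2$.
We substitute in~\eqref{eq:der} and use Efron--Stein, together with $pD=\epsilon^2$ and $pN=D$, to get
\[
2pf'(t)\geq h\epsilon^2\Big(\Var F-\frac{Lp\Lambda}{\epsilon^2}\Big)-1.
\]
Since $0\leq f\leq1$, some $t\in[0,p]$ has $pf'(t)\leq1$.
For this $t$ and large $N$,
\[
\Var F\leq\frac3{h\epsilon^2}+\frac{Lp\Lambda}{\epsilon^2}<R^{-3}.
\]

Replacing each starred edge by a uniformly random endpoint produces a word of law $\pi_\ell$.
Therefore $\Pr[F=1]\geq1/R$, and so $(1-f(t))^2/R\leq\Var F<R^{-3}$.
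It follows that $f(p)\geq f(t)>1-1/R$.
In particular, $F>0$ with probability more than $1-1/R$ when the letters have law $\nu_p^*$.
Erasing the stars from such a word produces a word $B$ of law $\pi_{\ell+1}$, and $F>0$ implies that $A\to B$ for some $A\in Y$.
The set of these $B$ meets every $Y'$ with $\pi_{\ell+1}(Y')\geq1/R$.
\end{proof}

\subsection{The reduction}

Fix a large integer $R$.
From now on, the constants in $O(\cdot)$ depend only on $b$.
Apply Lemmas~\ref{lem:levels} and~\ref{lem:layers}, with $L=3R$, to the same Gap Cut instance.

For $0\leq r\leq R$, let $I_r=[\frac{2r-1}{2R},\frac{2r+1}{2R}]\cap[0,1]$ and $g_r=\int_{I_r}g$.
For $1\leq r\leq R$, let $w_r=w(\frac{2r-1}{2R})$ and $\rho_r=w_r/\sum_{r'}w_{r'}$.
Since $w$ is Lipschitz, \eqref{eq:budget} gives
\begin{equation}\label{eq:disc}
\rho_r=\frac{w_r}{bR}+O(R^{-2}),\qquad
\sum_rg_{R-r}\frac rR=\sum_rg_r\Big(1-\frac rR\Big)=1+O(1/R).
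\end{equation}
Replacing $g_r$ and $w_r$ by non-negative rationals within $R^{-2}$ does not affect any estimate below.
Let $K=\lceil\sigma_b\rceil$, $M_0=2R^2|\Omega|+1$ and $M=RM_0$.
The platform has $m=k=M+M_0$ processors on each side.
We write processing times as pairs (CPU time, GPU time).
Arcs have transfer time $0$ unless stated otherwise.\\

\noindent\textbf{Control tasks.}\\
There is a control task $(r,u)$ for every \emph{level} $r\in\{0,\dots,R\}$ and every $u\in U$.
Its times are $(K,0)$ if $r=0$, $(0,K)$ if $r=R$, and $(0,0)$ otherwise.
Within each level, every edge of the graph of Lemma~\ref{lem:levels} becomes an arc, oriented by a fixed order of $U$, whose transfer time is the weight of the edge.
A task is \emph{tied} to $(r,u)$ if it has an incoming arc from $(r,u)$ with transfer time $K$.\\

\noindent\textbf{Blocks.}\\
A block has $3R$ layers.
Layer $\ell$ contains a group of tasks $(\ell,A)$ for every $A\in\Omega$.
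\begin{itemize}
\item If $\ell\equiv1\pmod3$, the group contains, for every $(r,u)$, $M$ tasks tied to $(r,u)$ with times $(\pi_\ell(A)\mu(u)g_{R-r},\,0)$.
\item If $\ell\equiv2\pmod3$, the group is defined in the same way, with times $(0,\,\pi_\ell(A)\mu(u)g_r)$.
\item If $\ell\equiv0\pmod3$, the group consists of $2R$ chains.
For every $r>0$ there is a chain with, for each $u$, a task tied to $(r,u)$ with times $(\frac Rr\mu(u),\,0)$.
For every $r<R$ there is a chain with, for each $u$, a task tied to $(r,u)$ with times $(0,\,\frac R{R-r}\mu(u))$.
\end{itemize}
If $A\to B$, all tasks of group $(\ell,A)$ precede all tasks of group $(\ell+1,B)$.\\

\noindent\textbf{Rounds.}\\
There is a round for every tuple $(r_1,\dots,r_b)\in\{1,\dots,R\}^b$ of positive \emph{weight} $\Delta=\prod_i\rho_{r_i}$.
The weights sum to $1$.
The round contains a block whose processing times are multiplied by $\Delta/R$, and $b$ \emph{probes}.
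Probe $i$ is a chain of tasks with times $(0,0)$.
For every $u\in U$, it contains a task tied to $(r_i-1,u)$ immediately followed by a task tied to $(r_i,u)$.
The arc between these two tasks has transfer time $R\Delta\mu(u)$.

The rounds are put in an arbitrary order, and all tasks of a round precede all tasks of the next one.
The control tasks precede the first round, with tie arcs keeping their transfer time.
For fixed $b$ and $R$, the instance has polynomial size.

\begin{proposition}\label{prop:yes}
In the YES case, $C^*_{\max}\leq1+O(1/R)$.
\end{proposition}

\begin{proof}
Put $(r,u)$ and all tasks tied to it on the CPU side if $u\in S_r$, and on the GPU side otherwise.
No tie requires a transfer.
The control tasks take no time, and the transfers between them take $O(1/R)$ in total.
It suffices to execute a round of weight $\Delta$ in time $(1+O(1/R))\Delta$.

Give each probe its own link.
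The transfers of probe $i$ take
\[
R\Delta\,\mu(S_{r_i}\setminus S_{r_i-1})\leq(1+1/R)\Delta.
\]

The block needs no link, and we describe its schedule before scaling.
On each side, reserve one processor for each of its $2R^2|\Omega|$ chains and one for the tasks of length zero.
This leaves $M$ processors per side.
We have $\mu(S_r)\leq(1+\frac1R)\frac rR$ and $1-\mu(S_r)\leq1-\frac rR$, so every chain has length at most $1+1/R$.
Call $\chi_\ell(A)$ the \emph{class} of group $(\ell,A)$.
By~\eqref{eq:disc}, in a layer $\ell\not\equiv0\pmod 3$ all groups of one class can be executed on the $M$ processors in time $(1+O(1/R))/R$.
Choose $\tau=(1+O(1/R))/R$ at least this large and with $R\tau\geq1+1/R$, and divide time into slots of length $\tau$.

For $0\leq i,j<R$, execute class $j$ of layer $3i+1$ in slot $i(R+2)+j$.
Execute class $j$ of layer $3i+2$ in the next slot, and class $j$ of layer $3i+3$ in the $R$ slots after that.
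The $M$ processors of a side serve at most one class in each slot.
Class $j$ of a layer ends by the time class $j$ of the next layer starts, and classes do not decrease along arcs.
So the schedule is feasible.
It uses at most $R(R+3)$ slots, which after scaling take time $(1+O(1/R))\Delta$.
\end{proof}

\begin{proposition}\label{prop:no}
If the NO conclusions of Lemmas~\ref{lem:levels} and~\ref{lem:layers} hold, then $C^*_{\max}\geq\sigma_b-O(1/R)$.
\end{proposition}

\begin{proof}
Consider a schedule with $C_{\max}<\sigma_b\leq K$.
Every tied task is on the side of its control task.
Level $0$ is on the GPU side, and level $R$ is on the CPU side.
The total transfer time is less than $bK$, which is less than $R$ for large $R$.
By Lemma~\ref{lem:levels}, every level therefore has measure more than $1-1/R$ on one side.
Let $\varphi_r=1$ if for level $r$ this is the CPU side, and $\varphi_r=0$ otherwise.
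Let $\varphi$ be the pattern equal to $\varphi_r$ in the interior of $I_r$.
Then $L_{CPU}(\varphi)=\sum_{\varphi_r=1}g_{R-r}$ and $L_{GPU}(\varphi)=\sum_{\varphi_r=0}g_r$.
Let $H'$ be the largest of the numbers $R/r$ with $\varphi_r=1$ and $R/(R-r)$ with $\varphi_r=0$.
Then
\begin{equation}\label{eq:H}
\frac1{H(\varphi)}=\frac1{H'}-\frac1{2R}.
\end{equation}

\noindent\textbf{Bounding the blocks.}\\
Consider a round of weight $\Delta$, and let $T_0$ be the time at which its first task starts.
Let $T_\ell$ be the largest time such that the groups of layer $\ell$ that finish at or after $T_\ell$ have $\pi_\ell$-measure at least $1/R$.
The groups that finish strictly after $T_\ell$ have measure less than $1/R$.
By Lemma~\ref{lem:layers}, the groups of layer $\ell+1$ that start before $T_\ell$ also have measure less than $1/R$.
So, in every layer $\ell$, groups of total measure more than $1-2/R$ run entirely within $[T_{\ell-1},T_\ell]$.

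If $\ell\equiv1\pmod 3$, the CPU work of these groups is at least
\[
\Big(1-\frac2R\Big)\Big(1-\frac1R\Big)M\,\frac\Delta R\,L_{CPU}(\varphi).
\]
Since $m=(1+1/R)M$, we get $T_\ell-T_{\ell-1}\geq(1-O(1/R))\frac\Delta RL_{CPU}(\varphi)$.
If $\ell\equiv2$, the same holds with $L_{GPU}(\varphi)$.
If $\ell\equiv0$, each of these groups contains a chain of length at least $(1-1/R)\frac\Delta RH'$.
Summing over the layers, the round lasts at least
\begin{equation}\label{eq:round}
(1-O(1/R))\,\Delta\,\big(H'+L_{CPU}(\varphi)+L_{GPU}(\varphi)\big).
\end{equation}
Rounds do not overlap and $C_{\max}<\sigma_b$, so $H'=O(1)$.
Then~\eqref{eq:H} gives $H'=H(\varphi)-O(1/R)$.\\

\noindent\textbf{Bounding the probes.}\\
Choose $r$ with $\varphi_{r-1}\neq\varphi_r$ and $w_r=w(\varphi)$.
The tasks $(r-1,u)$ and $(r,u)$ are on different sides for a set of $u$ of measure at least $1-2/R$.
The transfers of a probe lie on one path.
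Hence every round of weight $\Delta$ whose tuple contains $r$ lasts at least $(R-2)\Delta$.
By~\eqref{eq:disc}, these rounds have total weight
\[
1-(1-\rho_r)^b=\frac{w(\varphi)}R+O(R^{-2}).
\]
Together they last at least $w(\varphi)-O(1/R)$.
The other rounds have total weight $1-O(1/R)$, and we apply~\eqref{eq:round} to them.
This gives
\[
C_{\max}\geq w(\varphi)+H(\varphi)+L_{CPU}(\varphi)+L_{GPU}(\varphi)-O(1/R),
\]
and Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $R$ so that the ratio between the bounds of Propositions~\ref{prop:no} and~\ref{prop:yes} exceeds $\sigma_b-\epsilon$.
Take $\eta$ from Theorem~\ref{thm:cut}, then $h$ large enough for Lemmas~\ref{lem:levels} and~\ref{lem:layers}, and then $\Lambda$ from Theorem~\ref{thm:cut}.
A $(\sigma_b-\epsilon)$-approximation algorithm would solve Gap Cut$(\eta,h,\Lambda)$.
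\end{proof}

Tasks of length zero are only a convenience.
Giving them a length $\delta>0$ preserves Proposition~\ref{prop:no} and lengthens the schedule of Proposition~\ref{prop:yes} by at most $n\delta$.

The construction has two further consequences.
The first needs no complexity assumption.

\begin{corollary}
For every $b\geq1$, the supremum of $C^*_{\max}/\lambda^*$ over all instances with $\lambda^*>0$ is $\sigma_b$.
\end{corollary}

\begin{proof}
The upper bound was proved in Section~\ref{sec:algo}.
For the lower bound, run the construction with $U$ a single vertex, and with $\Omega$ a set of $R$ points carrying uniform measures and the complete relation.
Both NO conclusions hold trivially, so $C^*_{\max}\geq\sigma_b-O(1/R)$.
Give the share $r/R$ to the control task of level $r$ and to all tasks tied to it.
Each probe contributes $\Delta$ to~\eqref{lp:link}, for a total of $b$.
By~\eqref{eq:disc}, the average load of each side is at most $1+O(1/R)$.
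In an unscaled block, a path crosses at most $R$ chains of fractional length $1$ and $2R$ other tasks of length $O(1/R)$.
Hence $\lambda^*\leq1+O(1/R)$.
\end{proof}

The second shows that the leading term of $\sigma_b$ does not require many processors.

\begin{corollary}\label{cor:fixed}
Given Theorem~\ref{thm:cut}, for all fixed $m,k,b\geq1$ and $\epsilon>0$ it is NP-hard to approximate the makespan within $b-\epsilon$.
\end{corollary}

\begin{proof}
Omit the blocks and take $\rho_r=1/R$.
The YES schedule still has length $1+O(1/R)$, and it uses one processor per side.
In the NO case, a schedule shorter than $K$ has $\varphi_{r-1}\neq\varphi_r$ for some $r$.
The rounds containing $r$ last at least $(R-2)(1-(1-1/R)^b)=b-O(1/R)$.
\end{proof}

\section{Generalization on Q Resource Types}\label{sec:Q}

Suppose now that there are $m_q$ processors of type $q$, for $1\leq q\leq Q$, and that task $j$ takes time $p_{j,q}$ on type $q$.
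An arc between tasks of different types requires a transfer of length $c_{ij}$ on one of the $b$ shared links.

\begin{theorem}
For $Q\geq2$ types, there is a randomized algorithm with expected polynomial running time and expected makespan at most $4(Q+b)C^*_{\max}$.
Given Theorem~\ref{thm:cut}, for fixed $Q$, $b$ and $\epsilon>0$, with the $m_q$ part of the input, it is NP-hard to approximate the makespan within $\sigma_b+Q-2-\epsilon$.
\end{theorem}

\begin{proof}
Use shares $x_{j,q}\geq0$ with $\sum_qx_{j,q}=1$, and put $t_j=\sum_qp_{j,q}x_{j,q}$.
The linear program has one load constraint per type.
In~\eqref{lp:link}, we replace $|x_i-x_j|$ by $z_{ij}=\frac12\sum_q|x_{i,q}-x_{j,q}|$.
Let $y_{j,q}=(x_{j,q}-\frac1{2Q})_+$, so that $\sum_qy_{j,q}\geq\frac12$.
We apply to $y$ the rounding of Kleinberg and Tardos~\cite{KT}.
Draw independent uniform pairs $(q,\theta)\in\{1,\dots,Q\}\times[0,1]$, and give task $j$ the type of the first pair with $\theta<y_{j,q}$.

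The chosen type has $x_{j,q}>\frac1{2Q}$, so $CP\leq2Q\lambda^*$.
Type $q$ is chosen with probability at most $2x_{j,q}$, so the expected average loads sum to at most $2Q\lambda^*$.
Tasks $i$ and $j$ receive the same type if the first pair accepted by one of them is accepted by both.
They are thus separated with probability at most
\[
\frac{\sum_q|y_{i,q}-y_{j,q}|}{\sum_q\max\{y_{i,q},y_{j,q}\}}\leq4z_{ij},
\]
and $\E X\leq4b\lambda^*$.
Lemma~\ref{lem:list} holds with one load term per type, which gives the upper bound.

For the lower bound, use the reduction of Section~\ref{sec:lower} with $K=\lceil\sigma_b\rceil+Q$, $L=(Q+1)R$ and $M+M_0$ processors of every type.
The original tasks take time $K$ on the $Q-2$ new types.
Before each layer of chains, insert one layer for every new type $q$.
A group $(\ell,A)$ of this layer has $M$ tasks.
They take time $\pi_\ell(A)$ on type $q$, scaled with the block, and time $K$, not scaled, on the other types.
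The YES schedule uses periods of $R+Q$ slots instead of $R+2$, and its length still tends to $1$ as $R\to\infty$.
In the NO case, a schedule shorter than $K$ runs the new tasks on their own types and the original tasks on the first two types.
Each new type then adds $1$ inside the last parenthesis of~\eqref{eq:round}, and the rest of the proof is unchanged.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a fixed number of links, communication costs enter the allocation program through a single constraint.
Three rounding thresholds and List Scheduling then give the ratio $\sigma_b$, which is exactly the worst-case gap of this program.
Given the hardness of balanced cuts in Theorem~\ref{thm:cut}, no polynomial-time algorithm has a smaller constant ratio unless $\mathrm{P}=\mathrm{NP}$.

The exact lower bound uses many processors on both sides.
For fixed $m$ and $k$, our results place the threshold between $b$ and $\sigma_b$, and its value remains open.
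We also leave open the exact threshold for more than two resource types, and for transfer times that depend on the direction.

\end{document}
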